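\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1.}\;}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Err}{Err}

\begin{document}

\title[Characterizing hidden structures in non-convex games]{Characterizing hidden structures in non-convex games\\via correlated equilibria}
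\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 91A10, 91A26; secondary 90C26.}
\keywords{Non-convex games; hidden games; correlated equilibrium; variational stability; converse theorems.}

\begin{abstract}
Preconditioned gradient methods find Nash equilibria in non-convex games that become strongly monotone after each player changes variables. The existence of such a hidden structure has so far been an assumption. We characterize it, in the form that the convergence proofs use, namely variational stability of the latent game. A smooth game whose equilibrium is unique, or which is locally monotone along its equilibrium set, has a hidden stable structure if and only if its approximate first-order correlated equilibria satisfy a quadratic error bound. This bound is a multi-player form of the Polyak--{\L}ojasiewicz condition. It holds exactly when some gradient-driven method converges uniformly over all populations of agents playing the game, so hidden structure is necessary for this kind of learning. The change of variables is constructed from the losses and is smooth everywhere. For scalar controls, we also characterize hidden monotonicity itself.
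\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Games played through parametrized models are rarely convex in the parameters, and little can be promised about them in general. Uncoupled dynamics cannot reach Nash equilibrium in all games \cite{HMC03}, and even a stationary point of a smooth min-max problem can take exponentially many queries to find \cite{BCCH26}. One response is to suppose that the non-convexity comes from the parametrization alone: each player maps control variables to latent variables, and the latent game is well behaved.

Such \emph{hidden games} were first analyzed in continuous time, for two players and separable maps \cite{VFP19,VFP21,MSGP22}. Sakos, Vlatakis-Gkaragkounis, Mertikopoulos and Piliouras \cite{SVMP23} removed these restrictions. Their preconditioned hidden gradient descent (PHGD) method has rate $O(1/t)$ with stochastic gradients, and a geometric rate with exact ones, when the latent game is strongly monotone. Later work has treated surrogate losses \cite{DOr25}, convex Markov games \cite{KVGP25}, and stochastic and online minimization \cite{FHH25,BKPPV26}. All these results take the hidden structure as given. They do not tell us whether a game described only by its losses has one, or whether the hypothesis is more than a convenience. This leaves the following question:
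\begin{center}
\itshape
Which non-convex games have a hidden structure, and can\\
gradient-based learning be reliable in a game that has none?
\end{center}

For one player the answer is known. Linear convergence of gradient descent is essentially equivalent to the Polyak--{\L}ojasiewicz (P{\L}) condition \cite{KNS16,AKZ23}, and Boumal, Criscitiello and Rebjock \cite{BCR26} recently proved that every smooth P{\L} function on $\R^n$ is, up to a constant, the squared norm of a submersion; see also \cite{Son26}. With several players there is no common loss to descend, and the change of variables must be a \emph{product} of maps, one per player. Imposing the P{\L} condition on each player separately, as in \cite{CE26}, does not produce such maps (Example~\ref{ex:cyclic}).

A second line of work gives sufficient conditions for a game to have a unique correlated equilibrium. They include a smooth strictly concave potential \cite{Ney97}, strict monotonicity and a one-point weakening of it \cite{Ui08}, and supermodularity with a unique Nash equilibrium \cite{MR90}. We prove a converse to results of this type, up to a change of variables, and use it to answer the question above.

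\para{Our results \& techniques}
The last-iterate proofs in \cite{SVMP23} use monotonicity only to compare the current point with the equilibrium, that is, through \emph{variational stability} \cite{MZ19}. We show that hidden variational stability is governed by a single inequality on the control space. This \emph{correlated error bound} says that the mean squared distance of any distribution of play from the Nash set is at most a constant times its first-order swap regret.

Theorem~\ref{thm:learning} shows that the bound holds if and only if some gradient-driven method converges uniformly over all populations playing the game. In that case memoryless, player-wise preconditioning already attains the rates of \cite{SVMP23}. Theorem~\ref{thm:hidden}, our main result, shows that the bound is equivalent to a hidden stable structure whenever the equilibrium is unique or the game is locally monotone. The second case allows manifolds of equilibria, as in overparametrized models. For coercive games with a positive definite Jacobian at equilibrium, Theorem~\ref{thm:coercive} gives a qualitative criterion and yields uniformly conditioned maps, to which PHGD applies without modification. In particular, dominance-solvable games with weight decay and such an equilibrium are hidden stable games. Finally, Theorem~\ref{thm:monotone} characterizes hidden monotonicity for scalar controls. To our knowledge, these are the first characterizations of hidden structure with more than one player.

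The proof starts from the duality between correlated equilibria and deviation plans \cite{HS89,Mye97}, whose first-order version, with vector fields as dual variables, appears in the work of Ahunbay \cite{Ahu24}. We show that the dual field of each player can be chosen to be the radial field of a smooth coordinate system. General linearization theorems \cite{GSW99,KS25} give coordinates that may be singular at equilibrium. To avoid this, we find a linear dual solution near equilibrium by testing against Gaussian distributions, and join it to the global one over many scales.

\section{Problem setup and preliminaries}
\label{sec:prelims}

A game $\Gamma$ has players $i=1,\dots,N$. Player $i$ chooses $\theta_i\in\Theta_i=\R^{m_i}$ and has a smooth ($C^\infty$) loss $\ell_i$ on $\Theta=\prod_i\Theta_i$, with no convexity assumed. Let $v_i=\nabla_{\theta_i}\ell_i$ and $v=(v_1,\dots,v_N)$. Let $S$ be the set of Nash equilibria, that is, of profiles at which each $\theta_i$ is a global minimizer of $\ell_i(\cdot\,;\theta_{-i})$. The set $S$ is closed and $v$ vanishes on it. We write $S_i$ for its projection to $\Theta_i$, and
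\[
\rho(\theta)=\dist(\theta,S),
\qquad
\rho_i(\theta_i)=\dist(\theta_i,S_i).
\]
The following is in force throughout.

\begin{assumption}
\label{asm:smooth}
The set $S$ is nonempty, and $v$ and its Jacobian $Dv$ are $L$-Lipschitz.
\end{assumption}

In particular $\norm{v}\le L\rho$. We can now define the structure to be characterized.

\begin{definition}
\label{def:hidden}
A \emph{hidden stable structure} for $\Gamma$ consists of manifolds $M_i$, \emph{weights} $A_i\in\R^{d_i\times d_i}$ and diffeomorphisms
\[
\Theta_i\to\R^{d_i}\times M_i,
\qquad
\theta_i\mapsto(x_i,s_i),
\qquad
x_i=\chi_i(\theta_i),
\]
such that $S=\{x=0\}$ and, for some $\mu,C>0$ and all $\theta$,
\begin{equation}
\label{eq:hidden}
\sum_i\ip{g_i(x,s)}{A_ix_i}\ge\mu\rho(\theta)^2,
\qquad
\Big\lVert\frac{\partial\theta_i}{\partial x_i}A_ix_i\Big\rVert\le C\rho_i(\theta_i).
\end{equation}
Here $f_i(x,s)=\ell_i(\theta)$ is the latent loss and $g_i=\nabla_{x_i}f_i$. We call $(\partial\theta_i/\partial x_i)A_ix_i$ the \emph{radial field} of player $i$. The structure is \emph{unweighted} if every $A_i$ is the identity.
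\end{definition}

The first inequality is variational stability of the latent game, with matrices in place of the scalar weights of Rosen \cite{Ros65}. The second normalizes the radial fields. The coordinates $s_i$ run along the equilibrium set and are absent when the equilibrium is unique.

\begin{example}
\label{ex:source}
In the strongly monotone setting of \cite{SVMP23}, we have $\ell_i=f_i\circ\chi$ and the Jacobians $J_i$ of $\chi_i$ satisfy $\sigma_{\min}^2I\preceq J_iJ_i^\top\preceq\sigma_{\max}^2I$. Place the latent equilibrium at $0$. The equation $\dot\theta_i=J_i^+\dot x_i$, with $J_i^+$ the pseudoinverse, lifts every latent segment to the control space. Hence $\chi_i$ is onto $\R^{d_i}$ and $\sigma_{\min}\rho_i\le\norm{x_i}\le\sigma_{\max}\rho_i$. Let $s_i\in S_i$ be the endpoint of the lift of the segment from $x_i$ to $0$. This gives an unweighted hidden stable structure with radial fields $J_i^+x_i$.
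\end{example}

\begin{remark}
Suppose the equilibrium is unique and set $P_i=J_i^{-1}A_i^\top J_i^{-\top}$. Along $\dot\theta_i=-P_iv_i$ we have $\dot x_i=-A_i^\top g_i$, so \eqref{eq:hidden} gives $\frac{d}{dt}\frac12\norm{x}^2\le-\mu\rho^2$ and every orbit converges. For $A_i=I$, this is the preconditioner $(J_i^\top J_i)^{-1}$ of PHGD.
\end{remark}

We call $\Gamma$ \emph{locally monotone} if, for some $\mu_0>0$,
\begin{equation}
\label{eq:local}
\ip{Dv(\theta)u}{u}\ge\mu_0\norm{u}^2
\quad\text{for all $\theta\in S$ and all $u\perp\ker Dv(\theta)$}.
\end{equation}
The games of Example~\ref{ex:source} have this property, because $Dv=J^\top(Dg)J$ on $S$.

\para{Notation}
Families indexed by players are stacked into vectors or block-diagonal matrices; for instance $\phi(\theta)=(\phi_i(\theta_i))_i$. A possibly nonsymmetric matrix $B$ is positive definite if $\ip{Bu}{u}>0$ for $u\neq0$. The letters $c,C,\mu$ denote positive constants whose values may change between statements.

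\section{Correlated play and preconditioning}
\label{sec:play}

We now introduce three properties of $\Gamma$ that make no reference to latent variables.

\subsection{The correlated error bound}

For a finitely supported distribution $\pi$ on $\Theta$, define the \emph{first-order swap regret}
\begin{equation}
\label{eq:reg}
\Reg(\pi)=\sum_i\ex_\pi\big\lVert\ex_\pi[v_i(\theta)\mid\theta_i]\big\rVert^2
=\max_\phi\ex_\pi\big[2\ip{v(\theta)}{\phi(\theta)}-\norm{\phi(\theta)}^2\big],
\end{equation}
where the maximum is over families of maps $\phi_i\colon\Theta_i\to\R^{m_i}$. We call $\pi$ a \emph{first-order correlated equilibrium} if $\Reg(\pi)=0$.

The swaps $\theta_i\mapsto\theta_i-\phi_i(\theta_i)/L$ show that the players' total swap regret under $\pi$, in the usual sense, is at least $\Reg(\pi)/(2L)$. If each loss is $\alpha$-strongly convex in the player's own control, it is also at most $\Reg(\pi)/(2\alpha)$.

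\begin{definition}
The game satisfies the \emph{correlated error bound} if there is $\kappa>0$ such that
\begin{equation}
\label{eq:CEB}
\tag{CEB}
\ex_\pi\,\rho(\theta)^2\le\kappa\Reg(\pi)
\quad\text{for every finitely supported $\pi$}.
\end{equation}
\end{definition}

Applied to empirical distributions, \eqref{eq:CEB} says that any sequence of play approaches the Nash set, in mean square, as fast as its average swap regret vanishes. For $N=1$ it reads $\rho^2\le\kappa\norm{\nabla\ell_1}^2$, which is equivalent to the P{\L} condition \cite{KNS16}.

\subsection{Learning in populations}

A \emph{population} consists of disjoint finite sets $\mathcal A_i$ of agents, one set for each role, and a distribution $q$ on $\prod_i\mathcal A_i$ whose marginals $q_i$ have full support. A \emph{state} $z$ gives each $a\in\mathcal A_i$ a control $z_a\in\Theta_i$. A match $(a_1,\dots,a_N)\sim q$ plays $\theta^z=(z_{a_1},\dots,z_{a_N})$. For $a\in\mathcal A_i$, the gradient of the agent's expected loss is $V_a(z)=\ex[v_i(\theta^z)\mid a_i=a]$. Put
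\[
\norm{z}_q^2=\ex\norm{\theta^z}^2,
\qquad
\Err(z)=\ex\,\rho(\theta^z)^2.
\]
The original game is the case of one agent per role. By Jensen's inequality,
\begin{equation}
\label{eq:V}
\norm{V(z)-V(z')}_q\le L\norm{z-z'}_q,
\qquad
\norm{V(z)}_q^2\le L^2\Err(z).
\end{equation}

A trajectory $z_1,z_2,\dots$ is \emph{$K$-gradient-driven} if
\[
\norm{z_{t+1}-z_t}_q\le K\max_{s\le t}\norm{V(z_s)}_q
\quad\text{for all $t$}.
\]
This restricts only the length of the steps. It covers gradient methods with bounded step-sizes and preconditioners, momentum, optimism and extra-gradient steps, and it allows central coordination.

\begin{definition}
The game is \emph{uniformly learnable} if there are $K$ and $T$ such that, in every population and from every $z_1$, some $K$-gradient-driven trajectory has $\Err(z_T)\le\Err(z_1)/4$.
\end{definition}

\subsection{Preconditioned gradient descent}

A \emph{stabilizing pair} consists of bounded Borel maps $P_i\colon\Theta_i\to\R^{m_i\times m_i}$ and a separable energy $E(\theta)=\sum_iE_i(\theta_i)$ with Lipschitz gradient, such that
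\begin{equation}
\label{eq:pair}
c\rho^2\le E\le C\rho^2,
\qquad
\ip{\nabla E}{Pv}\ge\mu\rho^2.
\end{equation}
The associated method is
\begin{equation}
\label{eq:PGD}
\tag{PGD}
z_{a,t+1}=z_{a,t}-\gamma_tP_i(z_{a,t})\hat V_{a,t},
\qquad a\in\mathcal A_i,
\end{equation}
where $\hat V_t$ estimates $V(z_t)$. A standard descent argument gives the following.

\begin{proposition}
\label{prop:rates}
Let $(P,E)$ be a stabilizing pair.
\begin{enumerate}[\upshape(i)]
\item If $\hat V_t=V(z_t)$ and $\gamma_t$ is a small enough constant, then $\Err(z_t)\le C\lambda^t\Err(z_1)$ for some $\lambda<1$. The step-size, $C$ and $\lambda$ do not depend on the population.
\item Suppose that, given the past, $\hat V_t$ has mean $V(z_t)$ and $\norm{\hat V_t}_q^2$ has mean at most $C(1+\Err(z_t))$. If $\gamma_t=\gamma/t$ with $\gamma$ large enough, then $\ex\Err(z_t)=O(1/t)$.
\end{enumerate}
\end{proposition}

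\section{Structural analysis and results}
\label{sec:results}

We state the results from the most general to the most structured, and then the lemmas behind them. The proofs are in Appendices~\ref{app:lemmas} and~\ref{app:theorems}.

\subsection{Characterization results}

The three properties of Section~\ref{sec:play} coincide.

\begin{theorem}[Uniformly learnable games]
\label{thm:learning}
The following are equivalent:
\begin{enumerate}[\upshape(a)]
\item $\Gamma$ satisfies \eqref{eq:CEB};
\item $\Gamma$ is uniformly learnable;
\item $\Gamma$ has a stabilizing pair.
\end{enumerate}
In this case $S=\prod_iS_i$ and each $S_i$ is a contractible smooth manifold. The matrices $P_i$ can be chosen symmetric and positive definite, so that their eigenvalue bounds and the constants in \eqref{eq:pair} depend only on $L$ and $\kappa$.
\end{theorem}

Our main theorem recovers the latent game.

\begin{theorem}[Hidden structure is necessary]
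\label{thm:hidden}
Suppose that $\Gamma$ has a unique Nash equilibrium or is locally monotone. Then $\Gamma$ has a hidden stable structure if and only if it satisfies \eqref{eq:CEB}, and hence if and only if it is uniformly learnable. If $\Gamma$ is locally monotone, the structure can be chosen unweighted.
\end{theorem}

The maps in Theorem~\ref{thm:hidden} may become ill-conditioned at infinity. This can be avoided when the game is \emph{coercive}, meaning that $\liminf_{\norm\theta\to\infty}\ip{v(\theta)}{\theta}/\norm\theta^2>0$. An example is a game \emph{with weight decay}, in which $v(\theta)-\lambda\theta$ is bounded for some $\lambda>0$.

For $\theta^*\in S$, an \emph{obedient deviation} from $\theta^*$ is a nonzero Borel measure $\nu\ge0$ on $\Theta\setminus\{\theta^*\}$ such that $\int\norm{\theta-\theta^*}^2d\nu<\infty$ and
\begin{equation}
\label{eq:obedient}
\int\ip{v_i(\theta)}{\psi(\theta_i)}\,d\nu(\theta)=0
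\quad\text{for all $i$ and all $\psi\in C_c^\infty(\Theta_i\setminus\{\theta_i^*\};\R^{m_i})$}.
\end{equation}
Thus every recommendation other than $\theta_i^*$ is obeyed to first order. Any first-order correlated equilibrium other than $\delta_{\theta^*}$ restricts to such a measure.

\begin{theorem}[Coercive games]
\label{thm:coercive}
Let $\Gamma$ be coercive, and let $\theta^*\in S$ have $Dv(\theta^*)$ positive definite. The following are equivalent:
\begin{enumerate}[\upshape(a)]
\item $\Gamma$ satisfies \eqref{eq:CEB};
\item there is no obedient deviation from $\theta^*$;
\item there are diffeomorphisms $\chi_i$ of $\R^{m_i}$, with Lipschitz Jacobians whose singular values are bounded away from $0$ and $\infty$, such that
\[
\ip{g(x)}{x-x^*}\ge\mu\norm{x-x^*}^2
\quad\text{for all $x$, where $x^*=\chi(\theta^*)$}.
\]
\end{enumerate}
The maps can be chosen so that $P_i=(J_i^\top J_i)^{-1}$ and $E=\frac12\norm{\chi-x^*}^2$ form a stabilizing pair. PHGD then has the rates of Proposition~\ref{prop:rates}.
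\end{theorem}

Criterion (b) can be checked in games that were not built from a latent model. Call $\Gamma$ \emph{dominance-solvable} if $\{\theta^*\}$ is the only nonempty compact product set $\prod_iB_i$ in which every element of each $B_i$ is a best response to some distribution on $\prod_{j\ne i}B_j$. Supermodular games with a unique equilibrium are the standard source of this property \cite{MR90}.

\begin{corollary}
\label{cor:dominance}
Let $\Gamma$ be a dominance-solvable game with weight decay, in which each $\ell_i$ is convex in $\theta_i$ and $Dv(\theta^*)$ is positive definite. Then $\Gamma$ has the representation of Theorem~\ref{thm:coercive}\textup{(c)}.
\end{corollary}

Stability cannot be replaced by monotonicity in these results (Example~\ref{ex:notmonotone}). For scalar controls, however, monotonicity has its own characterization in terms of populations. It also covers coordinate-wise maps in any dimension, by treating each coordinate as a player.

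\begin{theorem}[Hidden monotonicity with scalar controls]
\label{thm:monotone}
Suppose that $m_i=1$ for all $i$. The following are equivalent.
\begin{enumerate}[\upshape(a)]
\item There are $\mu>0$ and smooth $\chi_i\colon\R\to\R$, with $\chi_i'>0$ and $\chi_i''/\chi_i'$ bounded, such that
\[
\ip{Dg(\chi(\theta))J(\theta)u}{J(\theta)u}\ge\mu\norm u^2
\quad\text{for all $\theta,u\in\R^N$}.
\]
\item There are $\mu,C>0$ such that, in every population and for all states $z$ and directions $u$,
\[
\ip{DV(z)u}{u}_q\ge\sum_i\sum_{a\in\mathcal A_i}q_i(a)\big(\mu-C|V_a(z)|\big)u_a^2.
\]
\end{enumerate}
\end{theorem}

Under (a), the latent game is strictly monotone on the open box $\chi(\Theta)$. The admissible maps include the sigmoid and softplus functions. Condition (b) says, in particular, that every population game is infinitesimally strongly monotone among the agents whose gradients are small.

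\subsection{The construction}

The central object is a family of vector fields, one per player. A \emph{certificate} is a family of maps $\phi_i\colon\Theta_i\to\R^{m_i}$ such that, for some $\mu,C>0$,
\begin{equation}
\label{eq:cert}
\norm{\phi_i(\theta_i)}\le C\rho_i(\theta_i),
\qquad
\ip{v(\theta)}{\phi(\theta)}\ge\mu\rho(\theta)^2
\quad\text{for all $\theta$}.
\end{equation}
No regularity is required. A \emph{local certificate} need only satisfy the second inequality when $\rho(\theta)\le r$, for some $r>0$. By the chain rule, the radial fields of a hidden stable structure form a certificate. The next four lemmas reverse this implication.

\begin{lemma}[Duality]
\label{lem:duality}
The game satisfies \eqref{eq:CEB} if and only if it has a certificate. In that case $S=\prod_iS_i$, and one can take $C=2L$ and $\mu=1/(2\kappa)$.
\end{lemma}

\begin{lemma}[Local models]
\label{lem:local}
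Assume \eqref{eq:CEB}.
\begin{enumerate}[\upshape(I)]
\item If $\Gamma$ is locally monotone, then $e_i(\theta_i)=\theta_i-p_i(\theta_i)$ is a local certificate, where $p_i(\theta_i)$ is any nearest point of $S_i$.
\item If $S=\{\theta^*\}$, then $e_i(\theta_i)=A_i(\theta_i-\theta_i^*)$ is a local certificate for some matrices $A_i$.
\end{enumerate}
In both cases $e_i$ is smooth on a neighborhood of $S_i$.
\end{lemma}

\begin{lemma}[Gluing]
\label{lem:gluing}
Assume \eqref{eq:CEB}, and let $e$ be a local certificate with each $e_i$ smooth near $S_i$. Then there is a smooth certificate $\phi$ with $\phi_i=e_i$ near $S_i$.
\end{lemma}

\begin{lemma}[Straightening]
\label{lem:straight}
Let $\phi$ be a smooth certificate that has the form \textup{(I)}, or the form \textup{(II)}, near the sets $S_i$. Then the $\phi_i$ are the radial fields of a hidden stable structure with $M_i=S_i$. Its weights are the identity in case \textup{(I)} and the matrices $A_i$ in case \textup{(II)}.
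\end{lemma}

The difficulty in Lemma~\ref{lem:gluing} is that a cutoff may depend only on a player's own control, while different players can be at very different distances from equilibrium.

\section{Examples}
\label{sec:examples}

The first example applies the results. The others show that their hypotheses and conclusions cannot be simplified in the obvious ways.

\begin{example}[A nonlinear change of variables is needed]
Let $v=(\theta_1-a(\theta_2),\theta_2-b(\theta_1))$ on $\R^2$, with $a,b$ smooth, odd and nondecreasing. Take $a=0$ near $0$ and $a=10$ on $[1,\infty)$. Take $b=0$ on $[0,10]$ and $b=200$ on $[20,\infty)$. The expression $w_1v_1\theta_1+w_2v_2\theta_2$ equals $w_2-25w_1$ at $(5,1)$ and $200w_1-10^4w_2$ at $(20,100)$. So no positive weights make the game variationally stable. Iterated best responses give $|\theta_1|\le10$, then $\theta_2=0$, then $\theta_1=0$. By Corollary~\ref{cor:dominance}, the game is strongly variationally stable in suitable coordinates.
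\end{example}

\begin{example}[Individual convexity is not enough]
\label{ex:cyclic}
Let $\ell_i=\frac12\theta_i^2+b\theta_i\theta_{i+1}$ for $i\in\mathbb Z/3$, with $b>0$. The losses are strongly convex in the players' own controls and $S=\{0\}$. If \eqref{eq:CEB} holds, Lemma~\ref{lem:local} gives a diagonal $A$ with $A\,Dv$ positive definite. Averaging over cyclic shifts makes $A$ scalar. The symmetric part of $Dv$ has eigenvalues $1+b$ and $1-b/2$. Hence the game has a hidden stable structure, and is uniformly learnable, exactly when $b<2$.
\end{example}

\begin{example}[Weights are needed]
Let $R$ be the rotation of $\R^2$ by $\pi/2$, and let $v_1=\theta_1-2R\theta_2$ and $v_2=\theta_2-2\theta_1$. With $A_1=A_2=I-R$ we get $\ip{v}{A\theta}=\norm\theta^2$. Yet $Dv$ has eigenvalues with real part $1-\sqrt2<0$. In an unweighted structure the radial fields would be $\theta_i+O(\norm{\theta_i}^2)$, forcing $Dv$ to be positive definite. So no unweighted structure exists.
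\end{example}

\begin{example}[Stability does not give monotonicity]
\label{ex:notmonotone}
Let $\ell_1=\frac12\theta_1^2+2\cos\theta_1\sin\theta_2$ and $\ell_2=\theta_2^2$. Then $\ip{v}{\theta}\ge\theta_1^2-2|\theta_1\theta_2|+2\theta_2^2$, so \eqref{eq:CEB} holds. But $\ell_1(\cdot\,;\pi/2)$ has a strict local maximum at $0$, so it is not convex in any coordinates.
\end{example}

\begin{example}[Bare uniqueness is not enough]
Let $r^2=(\theta_1-1)^2+\theta_2^2$, and set $v_1=\theta_1r^2/(1+r^2)$ and $v_2=\theta_2-\tanh^2\theta_1$. The hypotheses of Theorem~\ref{thm:coercive} hold at $\theta^*=0$. In a first-order correlated equilibrium, the condition of player~$1$ forces $\theta_1=0$ or $\theta=(1,0)$. The condition of player~$2$ at $\theta_2=0$ excludes $(1,0)$, and then $\theta=0$ almost surely. So this equilibrium is unique. Nevertheless $\delta_{(1,0)}$ is an obedient deviation, and the game has no hidden stable structure.
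\end{example}

\section{Conclusion}

Among smooth games that have a unique equilibrium or are locally monotone, those with a hidden stable structure are exactly those that gradient-driven methods can learn uniformly over populations. The correlated error bound identifies them without reference to latent variables.

These are existence results. The maps depend on the game and its equilibrium set, and we make no claim that they can be computed efficiently in high dimension. Two questions remain open: a characterization of hidden monotonicity for multidimensional controls, and a counterpart of \eqref{eq:CEB} for merely monotone latent games, such as bilinear ones.

\appendix

\section{Auxiliary results from Section~\ref{sec:results}}
\label{app:lemmas}

\subsection{Existence and regularity of certificates}

\begin{proof}[Proof of Lemma~\ref{lem:duality}]
Let $\phi$ be a certificate. Since $\sum_i\rho_i^2\le\rho^2$, conditioning and the Cauchy--Schwarz inequality give
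\[
\mu\,\ex_\pi\rho^2
\le\sum_i\ex_\pi\ip{\ex_\pi[v_i\mid\theta_i]}{\phi_i(\theta_i)}
\le C\Reg(\pi)^{1/2}(\ex_\pi\rho^2)^{1/2}.
\]
This is \eqref{eq:CEB} with $\kappa=C^2/\mu^2$.

Conversely, assume \eqref{eq:CEB}, fix $\theta^*\in S$, and put
\[
H(\phi,\theta)=2\ip{v(\theta)}{\phi(\theta)}-\norm{\phi(\theta)}^2-\rho(\theta)^2/\kappa.
\]
Let $Z=\prod_iZ_i$ be a finite product set containing $\theta^*$. Let each $\phi_i$ range over the maps from $Z_i$ to the closed ball of radius $\max_Z\norm v$. For every distribution $\pi$ on $Z$, this compact convex set contains a maximizer in \eqref{eq:reg}, so $\max_\phi\ex_\pi H\ge0$. The expectation is concave in $\phi$ and linear in $\pi$. By the minimax theorem, a single $\phi$ satisfies $H(\phi,\theta)\ge0$ for all $\theta\in Z$.

Observe that
\begin{equation}
\label{eq:apriori}
H(\phi,\theta)\ge0
\quad\Longrightarrow\quad
\norm{\phi(\theta)}\le2\norm{v(\theta)}\le2L\rho(\theta).
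\end{equation}
At the profile $(\theta_i;\theta_{-i}^*)$ this yields $\norm{\phi_i(\theta_i)}\le2L\norm{\theta_i-\theta_i^*}$. Extend $\phi_i$ by zero outside $Z_i$. The families of maps on the whole spaces $\Theta_i$ that obey this last bound form a compact set in the product topology. We have shown that its closed subsets $\{\phi:H(\phi,\theta)\ge0\}$, $\theta\in\Theta$, have the finite intersection property. Hence some $\phi$ satisfies $H(\phi,\theta)\ge0$ for all $\theta$.

By \eqref{eq:apriori}, $\phi_i$ vanishes on $S_i$. For $\theta\in\prod_iS_i$, the inequality $H\ge0$ then forces $\rho(\theta)=0$. So $S=\prod_iS_i$, each $S_i$ is closed, and $\rho^2=\sum_i\rho_i^2$. Finally, \eqref{eq:apriori} at $(\theta_i;\theta^*_{-i})$ gives $\norm{\phi_i}\le2L\rho_i$, and $H\ge0$ gives $\ip v\phi\ge\rho^2/(2\kappa)$.
\end{proof}

We use the following known facts \cite[Lemma~2.1, Theorem~1.2 and Section~1.5.1]{BCR26}. If a smooth $h\colon\R^n\to\R$ satisfies $\norm{\nabla h}^2\ge2\alpha(h-\inf h)$ with $\alpha>0$, then its set of minimizers $M$ is a contractible, properly embedded smooth submanifold, and $h-\inf h\ge\frac\alpha2\dist(\cdot,M)^2$.

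\begin{lemma}
\label{lem:energy}
Let $\phi$ be a certificate, fix $\theta^*\in S$, and set $h_i(\theta_i)=\ell_i(\theta_i;\theta_{-i}^*)-\ell_i(\theta^*)$. Then
\[
c\rho_i^2\le h_i\le\tfrac L2\rho_i^2,
\qquad
\norm{\nabla h_i}\le L\rho_i,
\qquad
\ip{\nabla h_i}{\phi_i}\ge\mu\rho_i^2,
\]
where $c>0$ depends only on $L,\mu,C$. Moreover, $S_i$ is a contractible, properly embedded smooth submanifold.
\end{lemma}

\begin{proof}
Since $S$ is a product, $(s_i;\theta_{-i}^*)$ is a Nash equilibrium for every $s_i\in S_i$. Thus $h_i\ge0$, and $h_i$ and $\nabla h_i$ vanish on $S_i$. The two upper bounds follow because $\nabla h_i$ is $L$-Lipschitz. The last inequality is \eqref{eq:cert} at $(\theta_i;\theta_{-i}^*)$. It implies $\norm{\nabla h_i}\ge(\mu/C)\rho_i$. Hence the minimizers of $h_i$ are exactly $S_i$, and $\norm{\nabla h_i}^2\ge2\mu^2h_i/(LC^2)$. The quoted facts give the remaining claims.
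\end{proof}

\begin{lemma}
\label{lem:smoothing}
Let $\phi$ be a certificate with constants $\mu,C$. There is a certificate $\tilde\phi$ with constants $\mu/2,2C$ such that each $\tilde\phi_i$ is smooth outside $S_i$. If each $\phi_i$ is smooth on a neighborhood of $S_i$, then $\tilde\phi_i$ can be taken smooth everywhere and equal to $\phi_i$ near $S_i$.
\end{lemma}

\begin{proof}
Suppose that $\norm{y_i-\theta_i}\le\varepsilon\rho_i(\theta_i)$ for all $i$, so that $\norm{y-\theta}\le\varepsilon\rho(\theta)$. For $\varepsilon\in(0,1)$ small in terms of $L,\mu,C$, we have $\norm{\phi_i(y_i)}\le2C\rho_i(\theta_i)$ and
\[
\ip{v(\theta)}{\phi(y)}
\ge\big[\mu(1-\varepsilon)^2-LC\varepsilon(1+\varepsilon)\big]\rho(\theta)^2
\ge\tfrac\mu2\rho(\theta)^2.
\]
Both bounds persist if each $\phi_i(y_i)$ is replaced by a convex combination of such vectors: choose the $y_i$ independently at random and take expectations.

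The open sets $O_y=\{\theta_i:\norm{y-\theta_i}<\varepsilon\rho_i(\theta_i)\}$, for $y\in\Theta_i\setminus S_i$, cover $\Theta_i\setminus S_i$. Let $(\omega_y)$ be a smooth, locally finite partition of unity subordinate to them. Put $\psi_i=\sum_y\omega_y\phi_i(y)$ outside $S_i$ and $\psi_i=0$ on $S_i$. Then $\tilde\phi=\psi$ proves the first claim.

For the second, let $\beta_i\colon\Theta_i\to[0,1]$ be smooth, equal to $1$ near $S_i$, and supported in an open set where $\phi_i$ is smooth. Take $\tilde\phi_i=\beta_i\phi_i+(1-\beta_i)\psi_i$, which is again a convex combination of the above kind.
\end{proof}

\subsection{From certificates to coordinates}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
(I) By Lemma~\ref{lem:energy}, each $S_i$ is a closed smooth submanifold. So $p_i$ is unique and smooth near $S_i$, by the tubular neighborhood theorem.

Let $p\in S$. Since $v$ vanishes on $S$, we have $T_pS\subseteq\ker Dv(p)$. If $u\perp T_pS$, then $\rho(p+tu)=t\norm u$ for small $t>0$, and \eqref{eq:CEB} for point masses gives $\norm{Dv(p)u}\ge\kappa^{-1/2}\norm u$. Hence $\ker Dv(p)=T_pS$.

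Now take any $\theta$, and let $p=p(\theta)$ and $u=\theta-p$. Then $u\perp T_pS$ and $\norm u=\rho(\theta)$. By \eqref{eq:local} and Taylor's theorem, $\ip{v(\theta)}u\ge\mu_0\norm u^2-\frac L2\norm u^3$. This proves the claim with $r=\mu_0/L$.

(II) Translate so that $\theta^*=0$, and let $B=Dv(0)$. By Taylor's theorem, it suffices to find a block-diagonal $A$ with $A^\top B$ positive definite. Suppose there is none. We separate as in the diagonal stability criterion of \cite{BBP78}. The linear space of matrices $A^\top B+B^\top A$ misses the open cone of symmetric positive definite matrices. So it is orthogonal to some positive semidefinite $\Sigma\ne0$.

Let $\xi$ be a centered Gaussian vector with covariance $\Sigma$. Then $\ex\ip{B\xi}{A\xi}=0$ for every block-diagonal $A$, which means that $\ex[(B\xi)_i\xi_i^\top]=0$ for all $i$. Being jointly Gaussian, $(B\xi)_i$ and $\xi_i$ are therefore independent.

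Let $\phi$ be a certificate from Lemmas~\ref{lem:duality} and~\ref{lem:smoothing}. It is continuous and has linear growth. Independence gives $\ex\ip{B\xi}{\phi(\varepsilon\xi)}=0$ for every $\varepsilon>0$, so
\[
\mu\varepsilon^2\,\ex\norm\xi^2
\le\ex\ip{v(\varepsilon\xi)-\varepsilon B\xi}{\phi(\varepsilon\xi)}
\le\tfrac12LC\varepsilon^3\,\ex\norm\xi^3.
\]
Letting $\varepsilon\to0$ gives $\Sigma=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gluing}]
Let $\psi$ be a certificate. Choose constants $\mu,C$ that work for both $\psi$ and $e$, the latter on $\{\rho\le r\}$. For $\delta>0$, define $\lambda(0)=1$ and
\[
\lambda(t)=\min\{1,\ \delta\max\{0,\log(r/t)\}\}
\quad\text{for $t>0$}.
\]
This function equals $1$ near $0$, vanishes for $t\ge r$, and is $\delta$-Lipschitz in $\log t$. Set
\[
\phi_i=\lambda(\rho_i)e_i+(1-\lambda(\rho_i))\psi_i.
\]
Then $\norm{\phi_i}\le C\rho_i$, and $\phi_i=e_i$ near $S_i$.

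Fix $\theta$, and compare $\phi$ with $\bar\phi=\lambda(\rho)e+(1-\lambda(\rho))\psi$, in which all players use the same coefficient. We have $\ip v{\bar\phi}\ge\mu\rho^2$. If $\rho_i=0$, then $\phi_i=\bar\phi_i=0$. Otherwise,
\[
\norm{\phi_i-\bar\phi_i}\le2C\rho_i\cdot\delta\log(\rho/\rho_i)\le2C\delta\rho.
\]
Therefore $\ip v\phi\ge(\mu-2CL\sqrt N\delta)\rho^2$, and $\phi$ is a certificate for small $\delta$. Lemma~\ref{lem:smoothing} makes it smooth without changing it near the sets $S_i$.
\end{proof}

The next proof extends a local linearization along the flow. This device is classical; see for example \cite{LM13,BLM19}.

\begin{proof}[Proof of Lemma~\ref{lem:straight}]
Fix $i$. The field $\phi_i$ is smooth and has linear growth, so its flow $\Phi_t$ is complete. By Lemma~\ref{lem:energy}, $\ip{\nabla h_i}{\phi_i}\ge(2\mu/L)h_i$. Hence $h_i$, $\rho_i$ and $\norm{\phi_i}$ decay exponentially along $\Phi_{-t}(\theta_i)$ as $t\to\infty$. Every backward orbit thus has finite length and converges to a point of $S_i$.

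Let $\mathcal N=\{(s,u):s\in S_i,\ u\perp T_sS_i\}$ be the normal bundle, and let $\iota(s,u)=s+u$. Define a flow on $\mathcal N$ by $\Lambda_t(s,u)=(s,\exp(t)u)$ in case (I) and $\Lambda_t(s,u)=(s,\exp(tA_i)u)$ in case (II). We claim that the zero section has an open neighborhood $W$ such that:
\begin{itemize}
\item $\iota$ maps $W$ diffeomorphically onto an open neighborhood of $S_i$;
\item $\Lambda_{-t}W\subseteq W$ and $\iota\circ\Lambda_{-t}=\Phi_{-t}\circ\iota$ on $W$, for all $t\ge0$;
\item every backward orbit of $\Lambda$ enters $W$.
\end{itemize}
In case (I), take a tubular neighborhood $\{\norm u<r(s)\}$ with $r$ positive and continuous, small enough that $\phi_i(s+u)=u$ on it. In case (II), take $\iota^{-1}\{h_i<\varepsilon\}$. For small $\varepsilon$, the field $\phi_i$ has the form (II) on this sublevel set, which is backward invariant. Backward orbits there converge to $\theta_i^*$, so $\exp(-tA_i)\to0$, and this gives the third property.

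For $w\in\mathcal N$, define
\[
\Psi(w)=\Phi_t\big(\iota(\Lambda_{-t}w)\big)
\quad\text{for any $t$ with $\Lambda_{-t}w\in W$}.
\]
By the second property, the value does not depend on $t$, and $\Psi\circ\Lambda_t=\Phi_t\circ\Psi$. One $t$ works on a neighborhood of each point, so $\Psi$ is a local diffeomorphism. One $t$ works for any two points, so $\Psi$ is injective. It is surjective because every backward orbit of $\Phi$ enters $\iota(W)$.

Since $S_i$ is contractible, $\mathcal N$ is isomorphic as a smooth vector bundle to $\R^{d_i}\times S_i$. Such an isomorphism commutes with scalar multiplication, and in case (II) we take the identity. Then $\Psi^{-1}$ gives coordinates $(x_i,s_i)$ in which $S_i=\{x_i=0\}$ and $\Phi_t$ is $(x_i,s_i)\mapsto(\exp(tA_i)x_i,s_i)$, with $A_i=I$ in case (I). Differentiating at $t=0$ gives $\phi_i=(\partial\theta_i/\partial x_i)A_ix_i$. So $\ip{g_i}{A_ix_i}=\ip{v_i}{\phi_i}$, and \eqref{eq:hidden} follows from \eqref{eq:cert}.
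\end{proof}

\section{Proofs of the main results}
\label{app:theorems}

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
Let $\mathcal E(z)=\ex\,E(\theta^z)$, so that $c\Err\le\mathcal E\le C\Err$. The vector $P_i(z_{a_i})^\top\nabla E_i(z_{a_i})$ depends only on $a_i$. Conditioning on $a_i$ therefore gives
\[
\sum_i\ex\ip{\nabla E_i(z_{a_i})}{P_i(z_{a_i})V_{a_i}(z)}
=\ex\big[\ip{\nabla E}{Pv}(\theta^z)\big]\ge\mu\Err(z).
\]
Since $\nabla E$ is Lipschitz and $P$ is bounded, there is $b$, independent of the population, such that
\[
\ex_t\,\mathcal E(z_{t+1})\le\mathcal E(z_t)-\mu\gamma_t\Err(z_t)+b\gamma_t^2\,\ex_t\norm{\hat V_t}_q^2.
\]
Here $\ex_t$ denotes expectation given the past.

For (i), take $\gamma_t=\gamma\le\mu/(2bL^2)$. By \eqref{eq:V}, $\mathcal E(z_{t+1})\le(1-\mu\gamma/(2C))\mathcal E(z_t)$.

For (ii), let $y_t=\ex\,\mathcal E(z_t)$ and take $\gamma\ge3C/\mu$. For some $b'$ and all large $t$, we get $y_{t+1}\le(1-2/t)y_t+b'/t^2$. Induction gives $y_t=O(1/t)$.
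\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
(a)$\Rightarrow$(c). Let $\phi$ be the certificate given by Lemmas~\ref{lem:duality} and~\ref{lem:smoothing}, and let $E=\sum_ih_i$ as in Lemma~\ref{lem:energy}. We choose a metric in which $\phi_i$ is the gradient of $h_i$, following the idea of \cite{BCF12}. Outside $S_i$, write $a=\nabla h_i$ and $b=\phi_i$, and set
\[
P_i=\frac{bb^\top}{\ip ab}+I-\frac{aa^\top}{\norm a^2}.
\]
On $S_i$, set $P_i=I$. Then $P_i$ is symmetric and $P_i\nabla h_i=\phi_i$ everywhere. Hence $\ip{\nabla E}{Pv}=\ip\phi v$, and \eqref{eq:pair} follows from \eqref{eq:cert} and Lemma~\ref{lem:energy}.

The displayed matrix is positive definite, since a null vector would be parallel to $a$ and orthogonal to $b$. It is unchanged when $(a,b)$ is divided by $\rho_i$, and it is the identity on vectors orthogonal to both $a$ and $b$. After this normalization, its other eigenvalues are continuous functions of a pair of vectors in a plane with $\norm a\le L$, $\norm b\le C$ and $\ip ab\ge\mu$. These pairs form a compact set. So the eigenvalues are bounded above and below by positive constants depending only on $L$ and $\kappa$. The statements about $S$ are in Lemmas~\ref{lem:duality} and~\ref{lem:energy}.

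(c)$\Rightarrow$(b). The trajectory in Proposition~\ref{prop:rates}(i) is $K$-gradient-driven with $K=\gamma\sup\norm P$. Choose $T$ with $C\lambda^T\le1/4$.

(b)$\Rightarrow$(a). Given $\pi$, let $\mathcal A_i$ be a copy of the support of its $i$-th marginal, let $q=\pi$, and let $z_{a,1}=a$. Then $\Err(z_1)=\ex_\pi\rho^2$ and $\norm{V(z_1)}_q^2=\Reg(\pi)$. Along the trajectory provided by (b), put $G_t=\max_{s\le t}\norm{V(z_s)}_q$. By \eqref{eq:V}, $G_{t+1}\le(1+KL)G_t$. The function $\Err^{1/2}$ is $1$-Lipschitz for $\norm\cdot_q$, so
\[
\tfrac12\Err(z_1)^{1/2}\le\norm{z_T-z_1}_q\le KT(1+KL)^T\Reg(\pi)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
The radial fields of a hidden stable structure form a certificate, so \eqref{eq:CEB} follows from Lemma~\ref{lem:duality}. Conversely, assume \eqref{eq:CEB}. Take the local certificate of Lemma~\ref{lem:local}(I) if the game is locally monotone, and that of Lemma~\ref{lem:local}(II) otherwise. Lemma~\ref{lem:gluing} gives a smooth certificate that agrees with it near the sets $S_i$. Lemma~\ref{lem:straight} then gives the structure, which is unweighted in case (I). The equivalence with uniform learnability is Theorem~\ref{thm:learning}.
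\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coercive}]
Translate so that $\theta^*=0$. This preserves coercivity, because $v$ has linear growth.

(a)$\Rightarrow$(b). The set $S$ is connected by Theorem~\ref{thm:learning}, and $0$ is an isolated zero of $v$. So $S=\{0\}$. Let $\phi$ be a certificate with each $\phi_i$ smooth outside $0$, and suppose that $\nu$ is an obedient deviation. Apply \eqref{eq:obedient} to $\beta_n\phi_i$, where $\beta_n\in C_c^\infty(\Theta_i\setminus\{0\})$ takes values in $[0,1]$ and tends to $1$ pointwise outside $0$. The integrands are dominated by $LC\norm\theta^2$. Passing to the limit and summing over $i$ gives $\int\ip v\phi\,d\nu=0$. This contradicts \eqref{eq:cert}.

(b)$\Rightarrow$(c). Choose $c>0$ so small that
\[
Q(\theta)=\min\{c,\ \ip{v(\theta)}\theta/\norm\theta^2\}
\]
equals $c$ for all sufficiently small and all sufficiently large $\theta\neq0$. Let $X$ be the one-point compactification of $\Theta\setminus\{0\}$. Then $Q$ extends continuously to $X$, with value $c$ at the added point. Let $\mathcal F$ be the linear space of functions
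\[
F(\theta)=\norm\theta^{-2}\sum_i\ip{v_i(\theta)}{\psi_i(\theta_i)},
\qquad
\psi_i\in C_c^\infty(\Theta_i\setminus\{0\};\R^{m_i}).
\]
Each $F$ vanishes near $0$ and is $O(1/\norm\theta)$ at infinity. So it extends continuously to $X$, with value $0$ at the added point.

Suppose that no member of $Q+\mathcal F$ is strictly positive on $X$. The strictly positive functions form an open convex cone in $C(X)$. By the Hahn--Banach and Riesz theorems, there is a probability measure $m$ on $X$ with $\int Q\,dm\le0$ and $\int F\,dm=0$ for all $F\in\mathcal F$. Since $c>0$, the measure $m$ is not concentrated at the added point. Then $d\nu=\norm\theta^{-2}dm$ on $\Theta\setminus\{0\}$ is an obedient deviation, contrary to (b).

Hence $Q+F\ge\mu>0$ for some $F\in\mathcal F$. The fields $\phi_i(\theta_i)=\theta_i+\psi_i(\theta_i)$ satisfy $\ip v\phi\ge\mu\norm\theta^2$. So $S=\{0\}$, and $\phi$ is a smooth certificate of the form (II) with $A_i=I$. Lemma~\ref{lem:straight} gives diffeomorphisms $\chi_i$ of $\R^{m_i}$ with $\chi_i(0)=0$ and $J_i\phi_i=\chi_i$.

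Outside a large ball we have $\phi_i(\theta_i)=\theta_i$, so there $\chi_i(t\theta_i)=t\chi_i(\theta_i)$ for $t\ge1$. It follows that $J_i$ and $J_i^{-1}$ are bounded and that $\norm{DJ_i}=O(1/(1+\norm{\theta_i}))$. Thus $\norm x$ is comparable to $\norm\theta$, and (c) follows from $\ip{g(x)}x=\ip v\phi$. The same bounds show that $E=\frac12\norm\chi^2$ has bounded Hessian and that $P=(J^\top J)^{-1}$ is bounded. Since $\ip{\nabla E}{Pv}=\ip x{g(x)}$, they form a stabilizing pair.

(c)$\Rightarrow$(a). The maps $\chi_i$ are bi-Lipschitz, and the inequality in (c) shows that $S=\{0\}$. Hence $\phi_i=J_i^{-1}(\chi_i-x_i^*)$ is a certificate, and Lemma~\ref{lem:duality} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dominance}]
Suppose that $\nu$ is an obedient deviation. Let $\nu_i$ be the $i$-th marginal of its restriction to $\{\theta_i\ne\theta_i^*\}$. This measure is finite away from $\theta_i^*$, so the restriction disintegrates into probability measures $\nu(\cdot\mid\theta_i)$. By \eqref{eq:obedient},
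\begin{equation}
\label{eq:balance}
\int v_i(\theta_i;\theta_{-i})\,\nu(d\theta_{-i}\mid\theta_i)=0
\quad\text{for $\nu_i$-almost every $\theta_i$}.
\end{equation}
Because $v_i-\lambda\theta_i$ is bounded, such $\theta_i$ lie in a bounded set. Let $B_i$ be the closure of the support of $\nu_i$, together with $\theta_i^*$. Then $B=\prod_iB_i$ is compact and carries $\nu$, so $B\ne\{\theta^*\}$.

By \eqref{eq:balance} and convexity, $\nu_i$-almost every $\theta_i$ is a best response to a distribution on $\prod_{j\ne i}B_j$. So is $\theta_i^*$. These points are dense in $B_i$. The property passes to limits, by weak compactness of the set of distributions on a compact set. This contradicts dominance solvability, so Theorem~\ref{thm:coercive}(b) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Put $k_i=\chi_i''/\chi_i'$. Differentiating $v_i=\chi_i'\cdot(g_i\circ\chi)$ gives $Dv=J(Dg)J+\diag(k_iv_i)$. Any bounded smooth $k_i$ arises in this way, from $\chi_i'=\exp\int k_i$. So (a) holds if and only if there are $\mu>0$ and bounded smooth functions $k_i$ with
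\begin{equation}
\label{eq:LMI}
\ip{Dv(\theta)u}u-\sum_ik_i(\theta_i)v_i(\theta)u_i^2\ge\mu\norm u^2
\quad\text{for all $\theta,u\in\R^N$}.
\end{equation}
In a population, $\ip{DV(z)u}u_q=\ex\ip{Dv(\theta^z)\theta^u}{\theta^u}$. Evaluate \eqref{eq:LMI} at $(\theta^z,\theta^u)$, take expectations, and condition the $i$-th term of the sum on $a_i$. This proves (b) for any $C\ge\max_i\sup|k_i|$.

Conversely, assume (b). First allow $k_i\in[-C,C]$ to depend on the pair $(\theta_i,u_i)$. A finitely supported distribution of $(\theta,u)$ defines a population whose agents in role $i$ are these pairs. Choosing $k_i=-C\operatorname{sign}V_a$ shows, by (b), that \eqref{eq:LMI} holds in expectation. The minimax theorem then gives coefficients that satisfy \eqref{eq:LMI} on any given finite set. By compactness in the product topology, there are functions $k_i(\theta_i,u_i)\in[-C,C]$ that satisfy it everywhere.

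Next we remove the dependence on $u_i$. Replacing $u$ by $tu$ and dividing by $t^2$ shows that \eqref{eq:LMI} also holds with coefficients $k_i(\theta_i,tu_i)$, for every $t\ne0$. The multiplicative group $\R\setminus\{0\}$ is abelian, so it has an invariant mean $\mathfrak m$. This is a positive, normalized linear functional on all bounded functions of $t$ that is invariant under $t\mapsto t't$. Set $\bar k_i(\theta_i)=\mathfrak m[t\mapsto k_i(\theta_i,t)]$. If $u_i\ne0$, invariance gives $\mathfrak m[t\mapsto k_i(\theta_i,tu_i)]=\bar k_i(\theta_i)$. If $u_i=0$, the $i$-th term vanishes. Applying $\mathfrak m$ therefore proves \eqref{eq:LMI} for $\bar k_i$.

Finally, suppose that $|y_i-\theta_i|\le\varepsilon$ for all $i$. By Assumption~\ref{asm:smooth}, \eqref{eq:LMI} at $y$ implies \eqref{eq:LMI} at $\theta$ with coefficients $\bar k_i(y_i)$ and constant $\mu-(1+C)L\sqrt N\varepsilon$. Choose $\varepsilon$ so that this is positive. Let $(\omega_y)$ be a smooth partition of unity on $\R$ subordinate to the intervals $(y-\varepsilon,y+\varepsilon)$. Taking convex combinations as in Lemma~\ref{lem:smoothing}, the bounded smooth functions $\sum_y\omega_y\bar k_i(y)$ satisfy \eqref{eq:LMI}.
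\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AKZ23} H.~Abbaszadehpeivasti, E.~de Klerk, and M.~Zamani. Conditions for linear convergence of the gradient method for non-convex optimization. \emph{Optimization Letters}, 17, 2023.

\bibitem{Ahu24} M.~\c{S}.~Ahunbay. First-order (coarse) correlated equilibria in non-concave games. arXiv:2403.18174, 2024.

\bibitem{BKPPV26} A.~Barakat, A.~Kontogiannis, V.~Pollatos, I.~Panageas, and A.~Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

\bibitem{BBP78} G.~P.~Barker, A.~Berman, and R.~J.~Plemmons. Positive diagonal solutions to the Lyapunov equations. \emph{Linear and Multilinear Algebra}, 5, 1978.

\bibitem{BCF12} T.~B\'arta, R.~Chill, and E.~Fa\v{s}angov\'a. Every ordinary differential equation with a strict Lyapunov function is a gradient system. \emph{Monatshefte f\"ur Mathematik}, 166, 2012.

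\bibitem{BCCH26} M.~Bernasconi, M.~Castiglioni, A.~Celli, and A.~Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

\bibitem{BCR26} N.~Boumal, C.~Criscitiello, and Q.~Rebjock. Smooth, globally Polyak--{\L}ojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.

\bibitem{BLM19} H.~Bursztyn, H.~Lima, and E.~Meinrenken. Splitting theorems for Poisson and related structures. \emph{Journal f\"ur die reine und angewandte Mathematik}, 754, 2019.

\bibitem{CE26} Y.~Chao and J.~Etesami. Global convergence to Nash equilibrium in nonconvex general-sum games under the $n$-sided PL condition. arXiv:2602.11835, 2026.

\bibitem{DOr25} R.~D'Orazio, D.~Vucetic, Z.~Liu, J.~L.~Kim, I.~Mitliagkas, and G.~Gidel. Solving hidden monotone variational inequalities with surrogate losses. In \emph{ICLR}, 2025.

\bibitem{FHH25} I.~Fatkhullin, N.~He, and Y.~Hu. Stochastic optimization under hidden convexity. \emph{SIAM Journal on Optimization}, 35(4), 2025.

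\bibitem{GSW99} L.~Gr\"une, E.~D.~Sontag, and F.~R.~Wirth. Asymptotic stability equals exponential stability, and ISS equals finite energy gain -- if you twist your eyes. \emph{Systems \& Control Letters}, 38, 1999.

\bibitem{HMC03} S.~Hart and A.~Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. \emph{American Economic Review}, 93, 2003.

\bibitem{HS89} S.~Hart and D.~Schmeidler. Existence of correlated equilibria. \emph{Mathematics of Operations Research}, 14, 1989.

\bibitem{KVGP25} F.~Kalogiannis, E.~V.~Vlatakis-Gkaragkounis, I.~Gemp, and G.~Piliouras. Solving zero-sum convex Markov games. arXiv:2506.16120, 2025.

\bibitem{KNS16} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. In \emph{ECML PKDD}, 2016.

\bibitem{KS25} M.~D.~Kvalheim and E.~D.~Sontag. Global linearization without hyperbolicity. arXiv:2502.07708, 2025.

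\bibitem{LM13} Y.~Lan and I.~Mezi\'c. Linearization in the large of nonlinear systems and Koopman operator spectrum. \emph{Physica D}, 242, 2013.

\bibitem{MZ19} P.~Mertikopoulos and Z.~Zhou. Learning in games with continuous action sets and unknown payoff functions. \emph{Mathematical Programming}, 173, 2019.

\bibitem{MR90} P.~Milgrom and J.~Roberts. Rationalizability, learning, and equilibrium in games with strategic complementarities. \emph{Econometrica}, 58, 1990.

\bibitem{MSGP22} A.~Mladenovic, I.~Sakos, G.~Gidel, and G.~Piliouras. Generalized natural gradient flows in hidden convex-concave games and GANs. In \emph{ICLR}, 2022.

\bibitem{Mye97} R.~B.~Myerson. Dual reduction and elementary games. \emph{Games and Economic Behavior}, 21, 1997.

\bibitem{Ney97} A.~Neyman. Correlated equilibrium and potential games. \emph{International Journal of Game Theory}, 26, 1997.

\bibitem{Ros65} J.~B.~Rosen. Existence and uniqueness of equilibrium points for concave $N$-person games. \emph{Econometrica}, 33, 1965.

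\bibitem{SVMP23} I.~Sakos, E.~V.~Vlatakis-Gkaragkounis, P.~Mertikopoulos, and G.~Piliouras. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. In \emph{NeurIPS}, 2023. arXiv:2312.16609.

\bibitem{Son26} E.~D.~Sontag. Smooth globally PLI functions are nonlinear least-squares, and so are their gradient-dominated cousins. arXiv:2608.08849, 2026.

\bibitem{Ui08} T.~Ui. Correlated equilibrium and concave games. \emph{International Journal of Game Theory}, 37, 2008.

\bibitem{VFP19} E.~V.~Vlatakis-Gkaragkounis, L.~Flokas, and G.~Piliouras. Poincar\'e recurrence, cycles and spurious equilibria in gradient-descent-ascent for non-convex non-concave zero-sum games. In \emph{NeurIPS}, 2019.

\bibitem{VFP21} E.~V.~Vlatakis-Gkaragkounis, L.~Flokas, and G.~Piliouras. Solving min-max optimization with hidden structure via gradient descent ascent. In \emph{NeurIPS}, 2021.

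\end{thebibliography}

\end{document}
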